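\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSE}{\mathrm{LSE}}
\newcommand{\osc}{\operatorname{osc}}

\title{Boltzmann Rationality without Gumbel Noise:\\ A Universality Theorem for the Soft Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax policy and the soft Bellman equation are usually derived from a premise close to the conclusion: independence of irrelevant alternatives (IIA), an entropy cost, or Gumbel noise. We derive them from expected utility maximization under general light-tailed noise. An agent in a finite Markov decision process (MDP) has rewards perturbed by history-dependent shocks, sees the shocks $N$ moves ahead, and plans with the hard maximum. Either the transitions are deterministic, or they are stochastic and the agent runs $N$ episodes in parallel. We prove that optimal behavior is within relative entropy $O(\log N/N)$ per move of the Boltzmann policy of the soft Bellman equation. The optimal value converges at exactly this rate. The noise law affects the limiting policy only through the temperature, which solves one scalar equation: for Gaussian shocks, policy entropy equals $\beta^2\sigma^2/2$. The entropy bonus is also derived. For every stationary policy with full support, the value of choosing by that policy, over having the same lottery imposed, converges to a function of its Shannon entropy alone. Value IIA follows as a corollary. We show that the conclusion can fail for a single episode with stochastic transitions, even if every shock is known in advance.
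\end{abstract}

\section{Introduction}

Much of reinforcement learning (RL) models an agent by the policy $\pi(a\mid s)\propto\exp(\beta Q(s,a))$, with $Q$ given by the soft Bellman equation \citep{ziebart2010,haarnoja2018}. Econometrics obtains the same model from an ordinary maximizer whose rewards carry Gumbel shocks \citep{mcfadden1974,rust1987}. That derivation is fragile. With three or more alternatives, no other i.i.d.\ additive noise gives softmax probabilities for all rewards \citep{yellott1977}.

\citet{pitis2026} recently characterized the model by axioms. He applies expected utility to \emph{chance}, applies two forms of IIA to \emph{choice}, and reads the entropy bonus as an option premium. He also states what the axioms leave open. They do not say why choice has value, why Value IIA should hold, or what $\beta$ is. His Section~5.3 asks for a model from which the coupling of policy and value follows, together with its scale. It suggests, following \citet{garg2023}, that noise passed repeatedly through the hard Bellman maximum might become Gumbel.

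This paper gives such a model. We keep the additive shocks of Rust's model, drop the Gumbel law, and let the agent see the shocks some moves ahead. Boltzmann behavior then emerges for every noise law in a broad class. The cause is a counting principle, and the propagated errors need not become Gumbel.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item A universality theorem (Theorem~\ref{thm:main}). Hard maximization with foresight yields the Boltzmann policy, an entropy representation, and the soft Bellman equation, with an explicit temperature and a sharp rate for the value. It covers stochastic transitions, binary choices, and arbitrary dependence among the shocks of competing actions. For deterministic transitions the limiting \emph{value} is the classical speed of a branching random walk \citep{biggins1976}. The main new points are the treatment of controlled chance and the option premium of an arbitrary policy.
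\item Consequences for RL. Plain lookahead search against a noisy reward behaves as the soft-optimal policy (Corollary~\ref{cor:search}). The soft value is the price that the maximizer puts on a task, which gives Value IIA (Corollary~\ref{cor:viia}).
\item A converse (Proposition~\ref{prop:chance}). In a single episode with independent shocks, the soft value is attainable if and only if the transitions are deterministic. With enough chance, Gaussian shocks give probit behavior however far ahead they are seen.
\end{enumerate}

\section{Foresight, Luck, and the Entropy Bonus}

We begin informally. A policy with entropy $h$ per move has about $e^{Nh}$ typical action sequences of length $N$. An agent who sees the shocks can take the luckiest of these and still appear to follow the policy. The shocks along one sequence average $z$ with probability about $e^{-N\Lambda^*(z)}$, where $\Lambda^*$ is the Cram\'er rate of the noise. So the best average shock on offer is the solution $z=\Phi(h)$ of $\Lambda^*(z)=h$.

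The agent therefore maximizes expected reward plus $\Phi(\text{entropy})$. The function $\Phi$ depends on the noise. Its argument is always Shannon entropy, because Shannon entropy counts sequences. At the optimum only the slope of $\Phi$ matters, and that slope is the temperature.

Chance obstructs this argument. If the agent saw the transitions in advance, it would select among those too, and chance would not be aggregated by expectation. If it does not see them, the shocks behind each transition are averaged, and it cannot aim at any of them. Parallel episodes remove the obstruction. An agent serving $N$ episodes in turn knows which $N$ choices come next, and does not know the outcome of any of them.

\section{From the Hard to the Soft Bellman Equation}

\subsection{MDPs and soft values}\label{sec:mdp}

An MDP has finitely many states, finite action sets $\mathcal A(s)$, rewards $R(s,a)$ and transitions $P(s'\mid s,a)$. We assume that every state can be reached from every other, and that some state has at least two actions. Write $H$ for Shannon entropy, $\LSE(q)=\log\sum_a e^{q_a}$, $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$, and $\osc V=\max V-\min V$.

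For $\lambda>0$, the average-reward soft Bellman equation and its Boltzmann policy are
\begin{equation}\label{eq:soft}
g(\lambda)+V^\lambda(s)=\tfrac1\lambda\LSE\big(\lambda Q^\lambda(s,\cdot)\big),\qquad Q^\lambda=R+PV^\lambda,\qquad \pi^\lambda(a\mid s)\propto e^{\lambda Q^\lambda(s,a)}.
\end{equation}
A solution exists by the usual vanishing-discount argument.\footnote{Let $V_\delta$ be the soft value with discount $\delta$ and let $m=\min V_\delta$. Then $(1-\delta)m$ is bounded, and $V_\delta(s)-m\ge -C+\delta P(s'\mid s,a)(V_\delta(s')-m)$. Following paths from a minimizing state shows that $V_\delta-m$ stays bounded as $\delta\uparrow1$. Take a convergent subsequence.} For a stationary policy $\pi$ with invariant state law $\rho$, let
\[
J(\pi)=\sum_{s,a}\rho(s)\pi(a\mid s)R(s,a),\qquad \bar H(\pi)=\sum_s\rho(s)H(\pi(\cdot\mid s)).
\]
If $\pi$ has full support, then $\rho$ is unique and positive, and $\bar H(\pi)>0$.

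\paragraph{Discounted MDPs are included.} Given transitions $P_0$, a discount $\gamma<1$ and a start law $\mu$, keep the states reachable from $\mu$ and set $P=\gamma P_0+(1-\gamma)\mu$. Each episode then ends with probability $1-\gamma$ per move and is replaced by a new one. The discounted soft value $V^\lambda$ solves \eqref{eq:soft} with $g(\lambda)=(1-\gamma)\,\mu\cdot V^\lambda$, and $\pi^\lambda$ is the usual discounted Boltzmann policy.

\subsection{Two assumptions: shocks and foresight}

The agent serves $L$ episodes in turn. The states $s_1,\dots,s_L$ are given. At move $t$ it takes $a_t\in\mathcal A(s_t)$, and nature then draws $s_{t+L}\sim P(\cdot\mid s_t,a_t)$ with fresh randomness. The \emph{history} is $h_t=(s_1,a_1,\dots,a_{t-1},s_t)$. The utility of move $t$ is
\[
R(s_t,a_t)+\xi_t,\qquad \xi_t=\xi(h_t,a_t).
\]
The shocks $\xi(h,a)$ may be real payoffs hidden from an observer, or errors of a reward model that reads the history.

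\begin{assumption}[Shocks]\label{as:shocks}
The vectors $\xi(h,\cdot)$ are independent across histories, and the law of each depends only on the last state of $h$. Every coordinate has the same law $\nu$, with mean zero and finite positive variance. The law $\nu$ has no atom at its essential supremum. The set of $\lambda>0$ where $\Lambda(\lambda)=\log\int e^{\lambda z}\nu(dz)$ is finite is a nonempty open interval $(0,\bar\lambda)$.
\end{assumption}

Centered Gaussian, uniform, logistic, Laplace, exponential and Gumbel laws all qualify. The shocks of different actions at one history may be dependent in any way.

\begin{assumption}[Foresight $N$]\label{as:foresight}
One of the following holds.
\begin{enumerate}
\item[(a)] \emph{Serial regime.} $L=1$ and $P$ is deterministic.
\item[(b)] \emph{Parallel regime.} $L=N$ and $P$ is aperiodic under policies with full support.
\end{enumerate}
Moves are grouped into rounds of $N$. At the start of a round, the agent sees the shocks along every action sequence available in that round.
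\end{assumption}

Case (b) covers every discounted MDP, since restarts create a self-loop. In both cases the states pending at the start of a round determine a tree of depth $N$ with no chance nodes.

The \emph{public record} before move $t$ is $o_t=(s_1,\dots,s_{t+L-1},a_1,\dots,a_{t-1})$. An \emph{agent} chooses $a_t$ as a function of $o_t$, the shocks, and private randomness. It is \emph{minimally informed} if it uses only the shocks on the trees of the current and earlier rounds. Other agents may know more, up to the whole field $\xi$. The \emph{gain} of an agent is
\[
\liminf_{T\to\infty}\frac1T\,\E\sum_{t\le T}\big(R(s_t,a_t)+\xi_t\big).
\]
Let $g_N$ be the supremum of the gain over minimally informed agents. This is an ordinary expected utility problem with no regularizer. For $N=1$ it is the average-reward form of Rust's model with general noise.

An observer who cannot see the shocks assigns the choice probabilities $p_t(a\mid o_t)=\Pr(a_t=a\mid o_t)$. An agent \emph{appears to follow} $\pi$ if $p_t(\cdot\mid o_t)=\pi(\cdot\mid s_t)$ almost surely for all $t$. Define the \emph{option premium}
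\[
\Omega_N(\pi)=\sup\ \liminf_{T\to\infty}\frac1T\,\E\sum_{t\le T}\xi_t,
\]
where the supremum is over minimally informed agents that appear to follow $\pi$. If nature imposed the lottery $\pi$, the public record would have the same law and the mean shock would be zero. So $\Omega_N(\pi)$ is the value of making the choices oneself.

Finally, let $\nu_\lambda(dz)=e^{\lambda z-\Lambda(\lambda)}\nu(dz)$, and define
\[
I(\lambda)=\KL(\nu_\lambda\|\nu)=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad \Phi(h)=\inf_{0<\lambda<\bar\lambda}\frac{h+\Lambda(\lambda)}{\lambda}.
\]
For Gaussian shocks, $I(\lambda)=\sigma^2\lambda^2/2$ and $\Phi(h)=\sigma\sqrt{2h}$.

\subsection{Main result}

Constants $c,C>0$ may change from line to line. They depend on the MDP and $\nu$, and on $\pi$ when a policy is fixed. They never depend on $N$, $T$ or the initial states.

\begin{theorem}[Boltzmann Universality]\label{thm:main}
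Under Assumptions~\ref{as:shocks} and~\ref{as:foresight}, there is a unique $\beta\in(0,\bar\lambda)$ such that
\begin{equation}\label{eq:beta}
\bar H(\pi^\beta)=I(\beta).
\end{equation}
Put $g^*=g(\beta)+\Lambda(\beta)/\beta$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[\textbf{(i)}] \emph{(Boltzmann policy.)} Every agent with gain at least $g_N-\varepsilon$, whatever shocks it knows, satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}D_t\le C\,\frac{\log N}{N}+\beta\varepsilon,\qquad\text{where } D_t=\E\,\KL\big(p_t(\cdot\mid o_t)\,\big\|\,\pi^\beta(\cdot\mid s_t)\big).
\]
\item[\textbf{(ii)}] \emph{(Entropy representation.)} For every stationary $\pi$ with full support,
\[
\Phi(\bar H(\pi))-C\,\frac{\log N}{N}\le\Omega_N(\pi)\le\Phi(\bar H(\pi)).
\]
The objective $J(\pi)+\Phi(\bar H(\pi))$ has maximum $g^*$, attained only at $\pi^\beta$, and $\Phi'(\bar H(\pi^\beta))=1/\beta$.
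\item[\textbf{(iii)}] \emph{(Soft Bellman equation.)} The optimal gain satisfies
\[
c\,\frac{\log N}{N}\le g^*-g_N\le C\,\frac{\log N}{N},
\]
and no agent has gain above $g^*$.
\end{enumerate}
\end{theorem}

The number $g^*$ is the gain of the soft Bellman equation with the constant $\Lambda(\beta)/\beta$ added to every reward. The constant does not affect the policy.

\begin{proof}
Steps 1 and 2 hold for every $L$ and $P$. Steps 3 to 5 construct an agent that nearly attains the bound of Step 2. Step 6 shows that the rate is sharp.

\medskip\noindent\textbf{Step 1 (The temperature).}
We have $I(0+)=0$ and $I'=\lambda\Lambda''>0$. We claim that $I$ is unbounded. If $\bar\lambda<\infty$, then $\Lambda(\lambda)\to\infty$ as $\lambda\uparrow\bar\lambda$ by Fatou's lemma, and the claim follows from $(\Lambda/\lambda)'=I/\lambda^2$. If $\bar\lambda=\infty$, let $A=(z,\infty)$ with $z$ below the essential supremum of $\nu$. Then $\nu_\lambda(A)\to1$, and data processing gives $I(\lambda)\ge\nu_\lambda(A)\log(1/\nu(A))-\log2$. Since $\nu(A)$ can be made arbitrarily small, the claim follows.

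The derivative of $(h+\Lambda(\lambda))/\lambda$ is $(I(\lambda)-h)/\lambda^2$. So for $h>0$ the infimum defining $\Phi(h)$ is attained only at $\theta=I^{-1}(h)$, and
\begin{equation}\label{eq:Phi}
\Phi(h)=\Lambda'(\theta)=\int z\,\nu_\theta(dz),\qquad \Phi'(h)=1/\theta .
\end{equation}
Thus $\Phi$ is smooth on $(0,\infty)$ and continuous on $[0,\infty)$, with $\Phi(0)=0$. We set $I^{-1}(0)=0$.

Equation~\eqref{eq:soft} can be rewritten as
\begin{equation}\label{eq:R}
R(s,a)=g(\lambda)+\tfrac1\lambda\log\pi^\lambda(a\mid s)+V^\lambda(s)-PV^\lambda(s,a).
\end{equation}
Averaging under a stationary $\pi$ with invariant law $\rho$ gives
\begin{equation}\label{eq:var}
J(\pi)+\tfrac1\lambda\bar H(\pi)=g(\lambda)-\tfrac1\lambda\sum_s\rho(s)\,\KL\big(\pi(\cdot\mid s)\,\|\,\pi^\lambda(\cdot\mid s)\big).
\end{equation}
If the sum vanishes, the support of $\rho$ is closed under all actions, so it contains every state and $\pi=\pi^\lambda$. Hence $\pi^\lambda$ is the unique maximizer of $J+\bar H/\lambda$. Both $J$ and $\bar H$ are continuous on the compact polytope of invariant state--action frequencies. Uniqueness therefore makes $\lambda\mapsto\bar H(\pi^\lambda)$ continuous. Adding the optimality inequalities at two values of $\lambda$ shows that this function is non-increasing. It is also positive. Since $I$ increases strictly from $0$ to $\infty$, equation~\eqref{eq:beta} has exactly one solution.

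For every $\pi$,
\[
J(\pi)+\Phi(\bar H(\pi))\le J(\pi)+\frac{\bar H(\pi)+\Lambda(\beta)}{\beta}\le g^*.
\]
Both inequalities are equalities at $\pi^\beta$, and the second is strict elsewhere. With \eqref{eq:Phi}, this proves the last sentence of (ii). For later use, note also that
\begin{equation}\label{eq:min}
g(\lambda)+\frac{\Lambda(\lambda)}{\lambda}\ge J(\pi^\beta)+\frac{\bar H(\pi^\beta)+\Lambda(\lambda)}{\lambda}>g^*\qquad\text{for }\lambda\ne\beta .
\end{equation}

\medskip\noindent\textbf{Step 2 (Entropy bounds the premium).}
Fix any agent and $\lambda\in(0,\bar\lambda)$. For a possible value $\tau$ of $o_{T+1}$, let
\[
p(\tau)=\prod_{t\le T}p_t(a_t\mid o_t),\qquad P(\tau)=\prod_{t\le T}P(s_{t+L}\mid s_t,a_t),
\]
with $p_t$ defined arbitrarily on records of probability zero. Then $\Pr(\tau)=p(\tau)P(\tau)$ and $\Pr(\tau\mid\xi)\le P(\tau)$. The shocks along a fixed $\tau$ are independent with law $\nu$. Therefore
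\[
\E\Big[p(o_{T+1})\exp\sum_{t\le T}\big(\lambda\xi_t-\Lambda(\lambda)\big)\Big]\le\sum_\tau P(\tau)p(\tau)=1 .
\]
Jensen's inequality gives
\begin{equation}\label{eq:luck}
\E\sum_{t\le T}\xi_t\le\frac1\lambda\sum_{t\le T}\Big(\E H\big(p_t(\cdot\mid o_t)\big)+\Lambda(\lambda)\Big).
\end{equation}
If the agent appears to follow $\pi$, divide by $T$, let $T\to\infty$, and minimize over $\lambda$. This is the upper bound in (ii).

For a general agent, take $\lambda=\beta$ and add \eqref{eq:R}. The value terms telescope, because $\E\,PV^\beta(s_t,a_t)=\E V^\beta(s_{t+L})$. We obtain
\begin{equation}\label{eq:master}
\E\sum_{t\le T}\big(R(s_t,a_t)+\xi_t\big)+\frac1\beta\sum_{t\le T}D_t\le Tg^*+L\osc V^\beta .
\end{equation}
So no gain exceeds $g^*$, and any agent whose gain is near $g^*$ is nearly Boltzmann.

\medskip\noindent\textbf{Step 3 (Solvent plans can be implemented).}
Fix $\pi$ with full support and $\lambda_+\in(0,\bar\lambda)$. Fix the states pending at the start of a round. A node $u$ of the round's tree is a sequence of $|u|\le N$ actions. At an internal node, write $s(u)$ for the state to be served and $\xi(u,a)$ for the shocks. For a leaf $u$, let $\pi(u)$ be its probability under $\pi$, and let $X(u)$ be the sum of its $N$ shocks.

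A \emph{plan} assigns to each internal node a tilt $\lambda(u)\in[0,\lambda_+]$, as a measurable function of $u$ and the shocks on the path leading to $u$. Its \emph{balance} is defined by $B(\varnothing)=0$ and
\[
B(ua)=B(u)-\log\pi(a\mid s(u))-\big[\lambda(u)\xi(u,a)-\Lambda(\lambda(u))\big].
\]
The balance is credited with the surprise of each action and debited with the log-likelihood ratio of each shock. The plan is \emph{$K$-solvent} if $\lambda(u)=0$ whenever $B(u)<K$.

The \emph{planted walk} descends the tree as follows. At node $u$ it draws an action from $\pi(\cdot\mid s(u))$ and, independently, a shock from $\nu_{\lambda(u)}$. Write $\tE$ for its expectation and $X$ for the sum of its shocks. For a leaf $u$, the weight $e^{-B(u)}$ is $\pi(u)$ times the density of the planted shocks with respect to $\nu^{\otimes N}$. So for any non-negative or integrable function $F$ of a leaf and its shocks,
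\begin{equation}\label{eq:m21}
\E\sum_{|u|=N}e^{-B(u)}F(u)=\tE F .
\end{equation}
The same holds at every depth. In particular, $\E e^{-B(u)}=\pi(u)$ for each leaf.

Choose $\alpha\in(0,1]$ with $(1+\alpha)\lambda_+<\bar\lambda$, and put $K=(5/\alpha)\log N$.

\smallskip\noindent\emph{Claim. For any $K$-solvent plan, an agent who sees the true shocks on the tree can select a leaf $U$ such that}
\begin{equation}\label{eq:implement}
\Pr(U=u)=\pi(u)\ \text{ for every leaf }u,\qquad \E X(U)\ge\tE X-C .
\end{equation}

Let $Z=\sum_{|u|=N}e^{-B(u)}$. Telescoping over depth gives
\[
Z-1=\sum_{|u|<N}e^{-B(u)}\eta(u),\qquad \eta(u)=\sum_a\pi(a\mid s(u))\,e^{\lambda(u)\xi(u,a)-\Lambda(\lambda(u))}-1 .
\]
Reveal the vectors $\xi(u,\cdot)$ one node at a time, in order of depth. The summands are then martingale differences. By Jensen's inequality and the choice of $\alpha$, the conditional expectation of $|\eta(u)|^{1+\alpha}$ is at most $C$. By solvency, $\eta(u)=0$ unless $B(u)\ge K$.

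The inequality of \citet{vonbahr1965} states that martingale differences $M_i$ satisfy $\E|\sum_iM_i|^{1+\alpha}\le2\sum_i\E|M_i|^{1+\alpha}$ for $0\le\alpha\le1$. Hence
\[
\E|Z-1|^{1+\alpha}\le Ce^{-\alpha K}\sum_{|u|<N}\E e^{-B(u)}=CN^{-4}.
\]
Since $\E Z=1$, it follows that $\zeta:=\E(Z-1)_+=\E(1-Z)_+\le CN^{-2}$.

Given the shocks, select leaf $u$ with probability $e^{-B(u)}/\max(1,Z)$. With the remaining probability $(1-Z)_+$, draw a leaf from the fixed distribution
\[
q(u)=\zeta^{-1}\,\E\big[e^{-B(u)}(1-1/Z)_+\big].
\]
These numbers sum to one. (If $\zeta=0$, then $Z=1$ and the claim is immediate.) The total probability of $u$ is $\E e^{-B(u)}=\pi(u)$. Moreover, by \eqref{eq:m21},
\[
\E X(U)=\tE X-\E\sum_ue^{-B(u)}(1-1/Z)_+X(u)+\E\Big[(1-Z)_+\sum_uq(u)X(u)\Big].
\]
The second moments of $\nu_\lambda$ are bounded on $[0,\lambda_+]$, so $\tE X^2\le CN^2$ and $\E X(u)^2\le CN$. Also $\E[Z(1-1/Z)_+^2]\le\zeta$ and $\E(1-Z)_+^2\le\zeta$. By Cauchy--Schwarz, each of the last two terms has absolute value at most $CN\sqrt\zeta\le C$. This proves the claim.

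\medskip\noindent\textbf{Step 4 (A solvent plan that wastes only $O(\log N)$).}
Let $h=\bar H(\pi)$. Fix $b>0$ and take $\lambda_+=I^{-1}(h+b)$. In the serial regime, let the round start at any state. In the parallel regime, let its $N$ states be independent draws from the invariant law $\rho$ of $\pi$, and include these draws in $\tE$. We construct a $K$-solvent plan with
\begin{equation}\label{eq:plan}
\tE X\ge N\Phi(h)-C\log N .
\end{equation}

Number the moves of the round $k=1,\dots,N$. Along the planted walk, let $\lambda_k$ be the tilt used at move $k$ and $B_k$ the balance after it. Let $\tE_k$ denote expectation given the states, actions and shocks of the moves before $k$.

In the parallel regime put $Y_k=B_k-K$. In the serial regime put $Y_k=B_k+f(s_{k+1})-K$, where $f\le0$ solves the Poisson equation
\[
f(s)=H(\pi(\cdot\mid s))-h+\sum_a\pi(a\mid s)Pf(s,a).
\]
Such an $f$ exists because the chain of $\pi$ is finite and irreducible. In both regimes $-K-C\le Y_0\le0$ and $B_k\ge Y_k+K$.

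We will choose $\lambda_k$ as a function of $k$ and $Y_{k-1}$. This defines a plan for each fixed choice of pending states. In the parallel regime it also leaves $s_k$ independent of the earlier moves. So in both regimes the increment $\Delta_k=Y_k-Y_{k-1}$ satisfies
\[
\tE_k\Delta_k=h-I(\lambda_k),\qquad \tE_k\big[\Delta_k^2(1+|\Delta_k|)^2\big]\le C_0 .
\]
The constant $C_0$ does not depend on the plan. Indeed, $\log\pi$ and $f$ are bounded, and $\int(\lambda z)^4\nu_\lambda(dz)$ is bounded on $[0,\lambda_+]$ because $\lambda_+<\bar\lambda$ and $y^4e^y$ is bounded for $y\le0$.

Set $y_0=\max\{1,(C_0+1)/h\}$ and $r_k=N-k+1$. Define
\[
w_k=\frac1{\max(Y_{k-1},y_0)},\qquad v_k=\min\Big\{b,\frac{(Y_{k-1}-y_0)_+}{r_k}\Big\},\qquad d_k=hy_0w_k-v_k\in[-b,h],
\]
and take $\lambda_k=I^{-1}(h-d_k)$, so that $\tE_k\Delta_k=d_k$. The first part of the drift keeps the balance away from insolvency. The second spreads the surplus over the remaining moves. If $Y_{k-1}\le y_0$, then $d_k=h$ and $\lambda_k=0$, so the plan is $K$-solvent. Note also that $w_kv_k\le1/r_k$.

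\smallskip\noindent\emph{The cost of staying solvent.}
Let $w(y)=1/\max(y,y_0)$, and define $\varphi$ by $\varphi'=-w$ and $\varphi(y_0)=0$. Then $\varphi'$ is Lipschitz and $\varphi''\le w^2$ almost everywhere. Since $y_0\ge1$, we have $w(y+z)\le(1+|z|)w(y)$. Taylor's formula gives
\[
\tE_k\varphi(Y_k)-\varphi(Y_{k-1})\le-w_kd_k+C_0w_k^2\le-w_k^2+1/r_k .
\]
Now $\varphi(Y_0)\le K+C$, $-\varphi(y)\le\log(1+|y|)$, and $\tE|Y_N|\le CN$. Summing over $k$ and using Jensen's inequality yields
\begin{equation}\label{eq:w}
\sum_k\tE w_k^2\le C\log N .
\end{equation}

\smallskip\noindent\emph{The cost of spending the surplus.}
Let
\[
\psi_r(y)=\max_{0\le v\le b}\big[v(y-y_0)-rv^2/2\big].
\]
The derivative $\psi_r'(y)$ is the maximizing $v$, and it is $(1/r)$-Lipschitz in $y$. For $r=r_k$ and $y=Y_{k-1}$ the maximizer is $v_k$. Using this $v_k$ as a candidate in $\psi_{r+1}$ gives $\psi_r(y)\le\psi_{r+1}(y)+v_k^2/2$. Therefore
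\begin{align*}
\tE_k\psi_{r_k}(Y_k)&\le\psi_{r_k}(Y_{k-1})+v_kd_k+C_0/r_k\\
&\le\psi_{r_k+1}(Y_{k-1})-v_k^2/2+(hy_0+C_0)/r_k .
\end{align*}
Sum over $k$ and use $\psi_{N+1}(Y_0)=0$ to get
\begin{equation}\label{eq:v}
\tE\psi_1(Y_N)+\tfrac12\sum_k\tE v_k^2\le C\log N .
\end{equation}

We have $\psi_1(y)\ge\max\{0,\,b(y-y_0)-b^2/2\}$. So \eqref{eq:w} and \eqref{eq:v} give
\[
\sum_k\tE d_k=\tE[Y_N-Y_0]\le C\log N,\qquad \sum_k\tE d_k^2\le C\log N .
\]
By \eqref{eq:Phi}, the shock at move $k$ has conditional mean $\Phi(h-d_k)$. Since $\Phi$ is smooth near $h$ and bounded on $[0,h+b]$,
\[
\Phi(h-d)\ge\Phi(h)-\Phi'(h)d-Cd^2\qquad\text{for }d\in[-b,h].
\]
Summing over $k$ proves \eqref{eq:plan}.

\medskip\noindent\textbf{Step 5 (The agent).}
In every round, use the selection rule of Step 3 with the plan of Step 4. This agent is minimally informed, so the shocks of a new round are fresh given the past. By \eqref{eq:implement}, its action sequence in each round has exactly the conditional law prescribed by $\pi$. Hence it appears to follow $\pi$.

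In the serial regime, \eqref{eq:implement} and \eqref{eq:plan} apply to every round. In the parallel regime, the $N$ episodes are independent copies of an irreducible aperiodic chain. The law of the pending states therefore converges to $\rho^{\otimes N}$, and the two bounds apply in the limit. In both regimes the long-run mean shock is at least $\Phi(\bar H(\pi))-C\log N/N$. This completes (ii).

Taking $\pi=\pi^\beta$ gives
\[
g_N\ge J(\pi^\beta)+\Phi(\bar H(\pi^\beta))-C\frac{\log N}N=g^*-C\frac{\log N}N .
\]
Combining this with \eqref{eq:master} proves (i).

\medskip\noindent\textbf{Step 6 (Sharpness).}
Take $\pi=\pi^\beta$ and the constant plan $\lambda(u)=\beta$. Let $M=\max_{|u|=N}(-B(u))$. By \eqref{eq:R}, the utility of a round in which leaf $u$ is played is $Ng^*-B(u)/\beta$, plus value terms that telescope in expectation. A minimally informed agent meets fresh shocks in each round. It therefore suffices to show that $\E M\le-c\log N$, uniformly in the pending states.

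By \eqref{eq:m21}, $\Pr(M>y)\le e^{-y}$, so $\E M_+\le1$. If $-y\le M\le y$, then some leaf has $|B(u)|\le y$. Using \eqref{eq:m21} again,
\[
\Pr(M\ge-y)\le e^{-y}+e^y\,\tE\,\mathbf 1\{|B_N|\le y\}.
\]
Given the actions of the planted walk, $B_N$ is a constant minus $\beta$ times a sum of $N$ independent draws from $\nu_\beta$. By the Berry--Esseen theorem, the last expectation is at most $C(1+y)/\sqrt N$. With $y=\frac14\log N$, we get $\Pr(M\ge-y)\to0$. Thus $\E M\le1-(\frac14-o(1))\log N$, which completes (iii).
\end{proof}

\paragraph{Remark (One realization of the shocks).} Part (i) also describes a deterministic agent facing a single typical shock field. The terms $\mathbf 1\{a_t=a\}-p_t(a\mid o_t)$ are bounded martingale differences for the public record. With Pinsker's inequality, this gives
\[
\E\Big|\frac1T\sum_{t\le T}\mathbf 1\{s_t=s\}\big(\mathbf 1\{a_t=a\}-\pi^\beta(a\mid s)\big)\Big|\le\Big(\frac1{2T}\sum_{t\le T}D_t\Big)^{1/2}+T^{-1/2}.
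\]

\paragraph{Remark (Bounded memory).} The proof uses independence only along a path, across the nodes of one round, and across rounds. So it also applies when independent shock vectors are indexed by the time, the current state and the last $N$ moves.

\section{Consequences for Reinforcement Learning}

We apply the theorem to two standard planners, derive Value IIA, show what goes wrong when chance interrupts foresight, and compute the temperature in examples.

\subsection{Lookahead search and discounted planning}

The agent of Step 5 serves only as a benchmark. The following planners make no use of $\nu$, $\beta$ or $V^\beta$.

\begin{corollary}[Hard planning is soft in the limit]\label{cor:search}
Let $L=1$ and let $P$ be deterministic.
\begin{enumerate}
\item[(a)] Suppose that in each round the agent plays the $N$ actions with the largest total of $R+\xi$. Then $\limsup_T\frac1T\sum_{t\le T}D_t\le C\log N/N$.
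\item[(b)] Suppose that the agent knows all shocks and maximizes $\sum_t\delta^{t-1}(R(s_t,a_t)+\xi_t)$. Its value satisfies the hard Bellman equation
\[
W(h)=\max_a\big[R(s,a)+\xi(h,a)+\delta\,W(h,a,s')\big],
\]
where $s$ is the last state of $h$ and $s'$ is its successor under $a$. As $\delta\uparrow1$,
\[
(1-\delta)\,\E W(s_1)\to g^*,\qquad (1-\delta)\sum_t\delta^{t-1}D_t\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) From any state, $N$ moves of $\pi^\beta$ have expected reward $NJ(\pi^\beta)+O(1)$, by the Poisson equation for $R$. By \eqref{eq:implement} and \eqref{eq:plan}, the best leaf has expected total at least $Ng^*-C\log N$. Apply \eqref{eq:master}.

(b) The largest positive part of a shock at depth $t$ has expectation $O(t)$. So almost surely the discounted sum is well defined in $[-\infty,\infty)$, is upper semicontinuous in the path, and attains its maximum. Averaging \eqref{eq:master} over $T$ with weights $(1-\delta)\delta^{T-1}$, and multiplying by $1-\delta$, gives
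\[
(1-\delta)\,\E W(s_1)+\frac{1-\delta}{\beta}\sum_t\delta^{t-1}D_t\le g^*+(1-\delta)\osc V^\beta .
\]
For each $N$, compare with the agent of Step 5. The lower limit of its Abel means is at least its gain, so $\liminf_{\delta\uparrow1}(1-\delta)\E W(s_1)\ge g^*-C\log N/N$. Let $N\to\infty$.
\end{proof}

\subsection{Value IIA as a consequence}

Value IIA \citep{pitis2026} requires an action's probability to be a fixed function of the value lost when that action is removed. We can now measure the loss in the utility of the maximizer.

Take a discounted MDP in the parallel regime. Let $g^*(\mu)=\lim_Ng_N$ be the limiting gain when episodes start from $\mu$, and let $\beta$ be the corresponding solution of \eqref{eq:beta}. Episodes begin at rate $1-\gamma$. So the marginal worth of replacing an ordinary episode by one that starts at $s$ is
\[
\mathrm{Price}(s)=\frac1{1-\gamma}\,\frac{d}{d\epsilon}\,g^*\big((1-\epsilon)\mu+\epsilon\mathbf 1_s\big)\Big|_{\epsilon=0+}.
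\]
The state $s$ need not be reachable from $\mu$, so it may begin a new task.

\begin{corollary}[The soft value is a price]\label{cor:viia}
$\mathrm{Price}(s)=V^\beta(s)-\mu\cdot V^\beta$. In particular, suppose $|\mathcal A(s)|\ge2$, and let $s^{-a}$ be a copy of $s$ with action $a$ removed and all other rewards and successors unchanged. Then
\[
\pi^\beta(a\mid s)=1-\exp\big(-\beta\,[\mathrm{Price}(s)-\mathrm{Price}(s^{-a})]\big).
\]
\end{corollary}

\begin{proof}
The discounted soft value $V^\lambda$ does not depend on the start law. By \eqref{eq:min}, the perturbed gain is the minimum over $\lambda$ of
\[
(1-\gamma)\,\mu\cdot V^\lambda+\Lambda(\lambda)/\lambda+\epsilon(1-\gamma)\big(V^\lambda(s)-\mu\cdot V^\lambda\big).
\]
For $\epsilon\in[0,1]$ this function is convex in $1/\lambda$. Indeed, each coordinate of $V^\lambda$ is a supremum of affine functions of $1/\lambda$, and $\Lambda(\lambda)/\lambda$ is the perspective of $\Lambda$. At $\epsilon=0$ the unique minimizer is $\beta$, so the minimizers tend to $\beta$ as $\epsilon\downarrow0$. Evaluating at $\beta$ and at the perturbed minimizer bounds the difference quotient from above and below, and both bounds have the stated limit. Finally, $e^{\beta V^\beta(s^{-a})}=(1-\pi^\beta(a\mid s))\,e^{\beta V^\beta(s)}$.
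\end{proof}

\subsection{Chance without foresight}

Assumption~\ref{as:foresight} excludes a single episode with stochastic transitions. The theorem does not extend to that case, even if every shock is known.

\begin{proposition}[Chance averages the shocks]\label{prop:chance}
Let $L=1$. Let all shocks be independent and known to the agent.
\begin{enumerate}
\item[(a)] The supremum of the gain equals $g^*$ if and only if $P$ is deterministic.
\item[(b)] Let $\nu$ have no atoms. Take $m$ states with common action set $\mathcal A$, common rewards $R(a)$, and uniform transitions. Consider agents whose gain is at least that of myopic maximization. As $m\to\infty$, their long-run expected action frequencies converge to $\Pr\big(a=\arg\max_{a'}[R(a')+\xi_{a'}]\big)$, where the $\xi_{a'}$ are independent with law $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The optimal value with $n$ moves left satisfies $W_0=0$ and
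\[
W_{n+1}(h)=\max_a\Big[R(s,a)+\xi(h,a)+\sum_{s'}P(s'\mid s,a)W_n(h,a,s')\Big].
\]

(a) If $P$ is deterministic, use Theorem~\ref{thm:main}(iii). Otherwise, define $Z_0=1$ and
\[
Z_{n+1}(h)=\sum_ae^{\beta\xi(h,a)}\,e^{\beta R(s,a)}\prod_{s'}Z_n(h,a,s')^{P(s'\mid s,a)} .
\]
By induction $e^{\beta W_n}\le Z_n$. So $\E W_n(h)\le F_n(s):=\frac1\beta\log\E Z_n(h)$, which depends only on the last state $s$.

For $q\in(0,1)$, let $c_q$ be the maximum of $\E\big(\sum_ay_ae^{\beta\xi_a-\Lambda(\beta)}\big)^q$ over states $s$ and probability vectors $y$ on $\mathcal A(s)$. The sum has mean one and is not constant. Strict concavity and compactness give $c_q<1$. Conditioning on the shocks strictly below $h$, we obtain $\E Z_n(h)^q\le c_q(\E Z_n(h))^q$ for $n\ge1$.

The subtrees at distinct successors are independent. Hence there is $\kappa>0$ such that, for $n\ge1$,
\[
F_{n+1}(s)\le\frac{\Lambda(\beta)}\beta+\frac1\beta\LSE\big(\beta(R'+PF_n)(s,\cdot)\big),
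\]
where $R'=R-\kappa$ at pairs with a stochastic transition and $R'=R$ elsewhere. Let $\hat g$ be the soft gain of $R'$ at $\beta$. The soft operator is monotone and commutes with adding constants, so $F_n\le n(\hat g+\Lambda(\beta)/\beta)+C$. The Boltzmann policy for $R'$ uses every state--action pair with positive frequency. By \eqref{eq:var}, $\hat g<g(\beta)$.

(b) Let $\sigma^2$ be the variance of $\nu$ and $G(R)=\E\max_a[R(a)+\xi_a]$. The variance of a maximum is at most the sum of the variances, so
\[
\operatorname{Var}W_{n+1}\le|\mathcal A|\big(\sigma^2+\operatorname{Var}W_n/m\big).
\]
For $m\ge2|\mathcal A|$ this gives $\operatorname{Var}W_n\le2|\mathcal A|\sigma^2$. It follows that $\E W_{n+1}\le\E W_n+G(R)+C_1/\sqrt m$, where $C_1$ depends only on $|\mathcal A|$ and $\sigma$.

Myopic maximization has gain $G(R)$. Let $f$ be a limit point of the expected action frequencies of an agent with at least this gain. Scoring the same agent with rewards $R+z$ gives
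\[
G(R)+f\cdot z\le G(R+z)+C_1/\sqrt m\qquad\text{for every }z\in\mathbb R^{\mathcal A}.
\]
So every limit of $f$ as $m\to\infty$ is a subgradient of $G$ at $R$. Ties have probability zero, so $G$ is differentiable and its gradient is the stated vector.
\end{proof}

For Gaussian shocks the limit in (b) is the probit rule. With rewards $(0,-1,-\Delta)$ and large $\Delta$, the log-odds of the third action against the first are of order $-\Delta^2$, while those of the second stay bounded. No temperature makes this a softmax of the rewards.

\subsection{The temperature across noise laws}

Table~\ref{tab:noise} lists the right side of \eqref{eq:beta} for four laws. For Gaussian shocks,
\[
\beta=\frac{\sqrt{2\bar H(\pi^\beta)}}{\sigma}.
\]
If these shocks are errors of a reward model, the limiting gap between perceived and true reward is $\Phi(\bar H(\pi^\beta))=\sigma^2\beta$ per move.

\begin{table}[htbp]
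\centering
\caption{The entropy $I(\beta)$ required by \eqref{eq:beta}, with $z=\sigma\beta$.}\label{tab:noise}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Centered shock law} & $I(\beta)$ & \textbf{Range}\\
\midrule
Gaussian, variance $\sigma^2$ & $z^2/2$ & $z>0$\\
Uniform on $[-\sigma,\sigma]$ & $z\coth z-1-\log(\sinh z/z)$ & $z>0$\\
Laplace, scale $\sigma$ & $2z^2/(1-z^2)+\log(1-z^2)$ & $0<z<1$\\
Gumbel, scale $\sigma$ & $-z\,\Gamma'(1-z)/\Gamma(1-z)-\log\Gamma(1-z)$ & $0<z<1$\\
\bottomrule
\end{tabular}
\end{table}

Gumbel shocks play no special role in the limit. They give $\beta=1/\sigma$ when $N=1$, and a strictly smaller $\beta$ as $N\to\infty$.

\paragraph{Example: foresight amplifies small errors.} Take one state and two actions with reward gap $\Delta$. Add independent Gaussian errors with $\sigma=0.2\Delta$. With $N=1$, the worse action is chosen about $0.02\%$ of the time. As $N\to\infty$, equation~\eqref{eq:beta} gives $\beta\Delta\approx3.04$, and the worse action is chosen about $4.6\%$ of the time. The planner accepts bad moves in order to reach favorable errors later.

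\section{Discussion}

\subsection{Cross-disciplinary foundations}

\begin{table}[htbp]
\centering
\caption{Routes to Boltzmann behavior.}\label{tab:routes}
\smallskip
\small
\begin{tabular}{lll}
\toprule
\textbf{Source} & \textbf{Premise} & \textbf{Conclusion}\\
\midrule
\citet{pitis2026} & Policy and Value IIA & Soft Bellman, $\beta$ free\\
\citet{rust1987} & Gumbel shocks & Soft Bellman\\
\citet{marsili2013} & Many hidden draws per option & Static softmax\\
\citet{garg2023} & Repeated noisy maxima & Gumbel errors (informal)\\
\citet{biggins1976} & Random tree, no chance nodes & Speed of the best path\\
\midrule
\textbf{Theorem~\ref{thm:main}} & General shocks, foresight & Soft Bellman, $\beta$, option premium\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Extreme values.} The closest earlier explanations of softmax treat each option as the best of many independent draws, so that its error is asymptotically Gumbel \citep{jaibi1998,marsili2013}. The second of these papers also obtains a temperature from the number of hidden variables. Those arguments are static. In our model the action sets are fixed, and the Gumbel conclusion is false in general. With one state and independent Gaussian shocks, the centered value of the depth-$N$ tree converges to a \emph{randomly shifted} Gumbel law, with right tail of order $ze^{-\beta z}$ \citep{aidekon2013}.

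\paragraph{Branching random walks.} In the serial regime, the formula $g^*=\min_\lambda[g(\lambda)+\Lambda(\lambda)/\lambda]$ is the speed of a multitype branching random walk \citep{biggins1976}. Equation~\eqref{eq:beta} corresponds to the freezing point of a polymer on a tree \citep{derrida1988}. Logarithmic corrections to the maximum of one tree are known in homogeneous environments \citep{mcdiarmid1995,addario2009,hu2009} and in i.i.d.\ random environments \citep{mallein2019}. The change of measure \eqref{eq:m21} and the estimate in Step 6 are standard in that literature \citep[see also][]{lyons1997}.

Those results do not cover an environment steered by the path that was selected earlier. We handle this feedback by selecting a nearly optimal leaf with an \emph{exactly prescribed} law. This is also what prices every stationary policy with full support in part (ii).

\paragraph{Information theory and discrete choice.} Inequality~\eqref{eq:luck} is a causal version of the selection-bias bound of \citet{russo2016}. Step 3 adapts soft covering and the likelihood encoder \citep{wyner1975,song2016} to a tree with adaptive tilts. The best expected shock compatible with given choice probabilities is known as the generalized entropy of choice \citep{galichon2022}. In that language, part (ii) says that generalized entropy becomes a function of Shannon entropy as foresight grows.

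\subsection{Normative assessment}

\paragraph{When the entropy bonus is warranted.} If the shocks are real payoffs, the bonus is real expected utility. An agent with more ways to act has more futures to choose from, and a marginal nat of entropy buys $1/\beta$ units of payoff. No axiom of expected utility is violated. The apparent violation comes from leaving the shocks out of the description of outcomes. If the shocks are errors, the same theorem is descriptive, and the premium is the amount by which the planner overrates its own performance.

\paragraph{Which actions count as distinct.} Correlated shocks are the usual explanation for failures of IIA. Theorem~\ref{thm:main} holds even when two actions have identical immediate shocks, because they lead to independent future shocks. Two labels with the same effects and the same present \emph{and future} shocks are one action, and must be merged before the theorem is applied.

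\subsection{Limitations and open questions}

\paragraph{The noise model.} The shocks must depend on a long context. A fixed table of errors $\xi(s,a)$ only defines another MDP and produces no entropy bonus. We have not treated heavy right tails, unequal marginal laws, or partial correlation between subtrees.

\paragraph{The sense of convergence.} Part (i) averages over moves. It makes no claim about a particular move, such as the first. The rate $\log N/N$ is proved sharp for the gain of minimally informed agents. We do not know whether it is sharp for behavior.

\paragraph{The temperature is global.} One $\beta$ serves all states, but it depends on the whole environment. IIA and Value IIA therefore hold for changes to rarely met menus. Removing a frequently used action can change $\beta$, and with it the odds between the remaining actions. This prediction separates our model from one with a fixed choice rule.

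\paragraph{A single episode with chance.} Proposition~\ref{prop:chance} shows that the soft value is not attained in this case and describes behavior in one extreme. A general description remains open.

\subsection{Conclusion}

An expected utility maximizer that sees its reward shocks far enough ahead appears to follow the soft Bellman equation, for any light-tailed shock law satisfying Assumption~\ref{as:shocks}. The entropy bonus measures the favorable shocks that a policy leaves room to select. The temperature is fixed by the condition that the entropy of the policy equals the relative entropy of the selected shocks.

\end{document}
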